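\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem $\mathbf{(P)}$}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\title[Variational problems with memory]{Variational problems with memory:
causality characterizes the principle of Herglotz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which action functionals, local or not, have second order equations of
motion that do not depend on the future. For systems with at least two coupled
degrees of freedom, we prove that every such action is of Herglotz type near
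each path with a nonstationary history. The past then acts on the future through
a single number, and the DuBois--Reymond condition and Noether's theorem hold in
pointwise form. More generally, the memory of a causal variational system has
finite dimension unless a single degree of freedom splits off. For one degree
of freedom we construct causal actions with memory of any finite dimension.
Equations with discrete delays, distributed delays or fractional damping have no
action, even with a multiplier that depends on the whole path.
\end{abstract}

\maketitle

\section{Introduction}

Hamilton's principle leaves out many processes in which energy is lost or the
past matters. Herglotz \cite{Her} enlarged it by letting the Lagrangian depend
on the action accumulated so far. One extremizes $z(b)$, where
\begin{equation}\label{herg}
\dot z(t)=L(t,x(t),\dot x(t),z(t))
\end{equation}
and the initial value of $z$ is given. Writing $v$ for the velocity argument,
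the extremals satisfy the generalized Euler--Lagrange equation
\begin{equation}\label{gel}
L_x-\frac{d}{dt}L_v+L_zL_v=0 .
\end{equation}
Through $z(t)$, the force in \eqref{gel} depends on the whole past of the
trajectory. It does not depend on the future, so \eqref{gel} can serve as a law
of motion. Noether's first theorem for this principle is due to Georgieva and
Guenther \cite{GG}.

Santos, Martins and Torres \cite{SMT}, continuing \cite{FT}, allowed a richer
memory by letting $L$ depend also on $x(t-\tau)$ and $\dot x(t-\tau)$. They
obtained Euler--Lagrange equations, a DuBois--Reymond condition and a Noether
theorem. Their equations contain the advanced time $t+\tau$, and the last two
results require certain combinations of the advanced terms to vanish along the
extremal. Dependence on the future also occurs in later work on delay
Lagrangians \cite{DKM}, in fractional mechanics \cite{Rie}, and for general
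nonlocal Lagrangians \cite{HL}.

The usual explanation is that a second variation is symmetric, so a variational
derivative that depends on the past must also depend on the future; see, e.g.,
\cite{Gal,Hd}. The known remedies change the problem, by doubling the variables
\cite{Bat,Gal} or by applying an integral operator to the equation \cite{Ton}.
But the explanation is incomplete, since the principle of Herglotz escapes it.
An equation determines the variational derivative only up to an invertible
factor, and this factor is free to depend on the future. Which other variational
principles with memory escape in the same way? We show that, for coupled systems,
there are none.

Let
\[
X=\{\eta\in C^1([a,b],\R^n):\eta(a)=\dot\eta(a)=0\},\qquad
\|\eta\|=\max|\dot\eta| .
\]
The $C^1$ paths with given $x(a)$ and $\dot x(a)$ form an affine space over $X$.
Let $U$ be a nonempty open convex subset of it. Functions in $W^{2,\infty}$ are
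called \emph{regular}. We write $X_t$ for the elements of $X$ that vanish on
$[a,t]$, and $\D(I)=C_c^\infty(I,\R^n)$. Smooth means $C^\infty$ in the sense of
Fr\'echet. A map $G$ from paths to functions of time is \emph{causal} if
$G[x](t)=G[y](t)$ whenever $x=y$ on $[a,t]$.

\begin{problem}
Describe the functionals $S$ and the equations
\begin{equation}\label{eom}
\ddot x(t)=F[x](t)
\end{equation}
that satisfy the following hypotheses.
\begin{description}
\item[$(H1)$] The map $F:U\to C([a,b],\R^n)$ is smooth and causal.
\item[$(H2)$] The functional $S:U\to\R$ is smooth, and there is a smooth map
$\Lambda$ from $U$ to the invertible elements of
$L^\infty((a,b),\R^{n\times n})$ such that
\[
DS[x]\eta=\int_a^b\eta\cdot\Lambda[x]\,E[x]\,dt,\qquad E[x]:=F[x]-\ddot x,
\]
for all regular $x\in U$ and all $\eta\in\D(a,b)$.
\end{description}
\end{problem}

We then call $S$ an \emph{action} for \eqref{eom}. No formula for $S$ is assumed,
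and $\Lambda[x](t)$ may depend on both the past and the future of $x$. To measure
how much \eqref{eom} remembers at a time $c\in(a,b)$, we use the analogue of the
Hankel rank in realization theory. The \emph{memory} $m_c(x)$ is the rank of the
linear map
\[
\D(a,c)\ni\eta\longmapsto (DF[x]\eta)\big|_{[c,b]} .
\]
It is lower semicontinuous in $x$. It is zero for an ordinary differential
equation and infinite for a typical delay equation. We prove the following.

\begin{enumerate}
\item If $n\ge2$ and the linearization of \eqref{eom} has no subsystems, then
every action is of Herglotz type near each $C^2$ path whose history is not a
solution, and $m_c\le1$ everywhere (Theorem~\ref{main}). With no assumption on
the coupling, actions of Herglotz type are exactly those whose variational
derivative has a causal direction (Theorem~\ref{char}).
\item If no single degree of freedom splits off, then $m_c\le n(n+1)/2$, under
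an additional smoothness assumption in time (Theorem~\ref{finite}). For $n=1$
the memory can take any finite value (Example~\ref{ex:one}).
\item Equations with genuine discrete, distributed or fractional delay terms have
no action, for any $n$ (Theorem~\ref{nodelay}).
\end{enumerate}

When $S$, $F$ and $\Lambda$ are local, $(P)$ is the multiplier problem of
Helmholtz and Douglas \cite{Dou}. From that theory we borrow the algebraic
conditions on multipliers and the idea that coupling makes the multiplier unique
\cite{Hen,Sar}. The inverse problem within the class of Herglotz Lagrangians is
studied in \cite{LGL}. The passage from separability to an aggregate variable
goes back to Leontief \cite{Leo}, and it underlies the recursive utilities of
Koopmans \cite{Koo} and Epstein \cite{Eps}. In those works separability is a
hypothesis. Here it is derived from the causality of the equation of motion.

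The paper is organized in the following way. Section~\ref{sec:review} collects
the facts we need about the principle of Herglotz and about multipliers of linear
systems. The results above are proved in Section~\ref{sec:main}. The examples of
Section~\ref{sec:ex} illustrate them and show that the coupling hypotheses cannot
be dropped.

\section{Review of the principle of Herglotz and of variational multipliers}
\label{sec:review}

We call a Lagrangian $L(t,x,v,z)$ \emph{admissible} if $L$ and its partial
derivatives of all orders in $(x,v,z)$ are of class $C^1$. Along a solution of
\eqref{herg} on an interval $[c,b]$ we put $\lambda(t)=\exp(-\int_c^tL_z\,ds)$.

\begin{theorem}[See \cite{GG,Her,SMT}]\label{classical}
Let $L$ be admissible and let $z(c)$ be fixed. At a regular path, the derivative
of $z(b)$ in the direction $\eta\in\D(c,b)$ is
\[
\frac1{\lambda(b)}\int_c^b\lambda\,\eta\cdot
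\Big(L_x-\frac d{dt}L_v+L_zL_v\Big)dt .
\]
The $C^2$ solutions of \eqref{gel} satisfy the DuBois--Reymond condition
\begin{equation}\label{dbr}
\frac d{dt}\big[\lambda\,(L-\dot x\cdot L_v)\big]=\lambda L_t .
\end{equation}
If $C^1$ generators $\sigma(t,x)$ and $\xi(t,x)$ satisfy the invariance identity
$L_t\sigma+L_x\cdot\xi+L_v\cdot(\dot\xi-\dot x\dot\sigma)+L\dot\sigma=0$, then
\begin{equation}\label{noether}
\lambda\,\big[(L-\dot x\cdot L_v)\sigma+L_v\cdot\xi\big]
\end{equation}
is constant along these solutions.
\end{theorem}

In the next definition, $[a,c]$ plays the role of the initial interval of a delay
problem.

\begin{definition}[Action of Herglotz type]\label{def:herg}
Let $x_0\in U$ and $c\in(a,b)$. We say that $S$ is \emph{of Herglotz type at}
$(x_0,c)$ if, for all $x$ in a neighborhood of $x_0$,
\[
S[x]=\Psi(x(b),\dot x(b),z(b)),\qquad
\dot z=L(t,x,\dot x,z)\ \text{ on }[c,b],\qquad z(c)=\gamma[x].
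\]
Here $L$ is admissible, $\Psi$ is smooth with $\Psi_z\ne0$, and $\gamma$ is a
smooth real functional that depends only on $x|_{[a,c]}$. The functions $L$ and
$\Psi$ need only be defined near the values taken along $x_0$.
\end{definition}

The function $\Psi$ has no effect on which paths are stationary, so it cannot be
excluded by any condition on the equation of motion.

Consider now a linear system with continuous real coefficients on an open
interval $I$,
\begin{equation}\label{lin}
\ddot\eta=A\eta+B\dot\eta .
\end{equation}
A \emph{multiplier} of \eqref{lin} is a symmetric, possibly complex, $C^1$ matrix
function $N$ such that
\begin{equation}\label{mult}
\Gamma:=\dot N+NB\ \text{ is skew-symmetric},\qquad \dot\Gamma=NA-A^TN .
\end{equation}
The first condition says that $\dot N=-\frac12(NB+B^TN)$. When the derivatives
involved exist and are continuous, we put, as in \cite{Dou,Sar},
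\begin{equation}\label{Phi}
\Phi_0=A+\tfrac14B^2-\tfrac12\dot B,\qquad
\Phi_{k+1}=\dot\Phi_k+\tfrac12[\Phi_k,B].
\end{equation}
The dot product is extended bilinearly to $\C^n$.

\begin{definition}[Subsystem]
For a linear space $\K$ of complex solutions of \eqref{lin}, let
$\K(t)=\{\eta(t):\eta\in\K\}$. We call $\K$ a \emph{subsystem} on $I$ if
$0<\dim\K<2n$ and $2\dim\K(t)\le\dim\K$ for all $t\in I$.
\end{definition}

The model case is a group of $k<n$ coordinates that can move, with arbitrary
initial data, while the others stay at zero. The following lemma is a version of
classical facts \cite{Hen,Sar}. We include a proof because our coefficients are
only continuous.

\begin{lemma}[Multipliers and subsystems]\label{schur}
\leavevmode
\begin{enumerate}
\item[(i)] If \eqref{lin} has no subsystem on $I$ and $N_0$ is an invertible
multiplier, then every multiplier is a constant multiple of $N_0$.
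\item[(ii)] If $\Phi_0,\dots,\Phi_r$ are defined and $N$ is a multiplier, then
each $N\Phi_k$ is symmetric.
\item[(iii)] If at each point of $I$ the only complex subspaces invariant under
$\Phi_0,\dots,\Phi_r$ are $0$ and $\C^n$, then \eqref{lin} has no subsystem on any
subinterval.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After subtracting a complex multiple of $N_0$, we may assume that the given
multiplier $N$ is singular at some time. By \eqref{mult}, the expression
\[
\omega(\eta,\xi)=\eta\cdot N\dot\xi-\dot\eta\cdot N\xi-\eta\cdot\Gamma\xi
\]
is constant for any two solutions $\eta,\xi$. Let $\K$ be the kernel of this
form. Testing with solutions $\xi$ that vanish at $t$ gives
$\K(t)\subset\ker N(t)$. Also, every solution with $\eta(t)=0$ and
$\dot\eta(t)\in\ker N(t)$ lies in $\K$. Hence $\K\neq0$ and
\[
\dim\K\ge\dim\K(t)+\dim\ker N(t)\ge2\dim\K(t).
\]
As there is no subsystem, $\K$ contains all solutions, and so $N=0$.

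(ii) Differentiating $2\Gamma=NB-B^TN$ gives
$2\dot\Gamma=N(\dot B-\frac12B^2)-(\dot B-\frac12B^2)^TN$. Thus $N\Phi_0$ is
symmetric. If $Q=N\Phi_k$ is symmetric, then so is
$N\Phi_{k+1}=\dot Q+\frac12(QB+B^TQ)$.

(iii) Let $Y$ be an invertible solution of $\dot Y=\frac12BY$. The substitution
$\eta=Yy$ gives $\ddot y=Y^{-1}\Phi_0Yy$, and the $k$th derivative of
$Y^{-1}\Phi_0Y$ is $Y^{-1}\Phi_kY$. Suppose that $\K$ is a subsystem of the new
equation. On some subinterval $d=\dim\K(t)$ is constant, with $0<d<n$. Let $P(t)$
be the orthogonal projection with kernel $\K(t)$. If $y\in\K$ and $y(t)=0$, then
differentiating $Py=0$ once and twice gives $P(t)\dot y(t)=0$ and
$\dot P(t)\dot y(t)=0$. Such $y$ form a space of dimension at least $d$, so the
vectors $\dot y(t)$ fill $\K(t)$. Hence $\dot P$ vanishes on $\ker P$, which
forces $\dot P=0$. The constant space $\K(t)$ is then invariant under
$Y^{-1}\Phi_0Y$ and its derivatives, a contradiction.
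\end{proof}

\section{Main results}
\label{sec:main}

Hypotheses $(H1)$ and $(H2)$ are in force throughout this section. By density, the
formula in $(H2)$ holds for all $\eta\in X$ with $\eta(b)=\dot\eta(b)=0$.
Differentiating it at a regular path, we get
\begin{equation}\label{second}
D^2S[x](\eta,\xi)=\int_a^b\eta\cdot
\big\{(D\Lambda\,\xi)E+\Lambda(DF\,\xi-\ddot\xi)\big\}\,dt,
\qquad\eta,\xi\in\D(a,b).
\end{equation}

We need a derivative with respect to the present velocity that makes sense for
nonlocal maps. Let $G$ be a smooth map from $U$ to the continuous functions on
$[a,b]$ with values in a finite-dimensional space. By the Riesz theorem,
\[
(DG[x]\xi)(t)=\int_{(a,b]}d\nu_t(s)\,\dot\xi(s),
\]
where the measures $\nu_t$ have uniformly bounded variation. For $t\in(a,b)$ we
define $\partial_vG[x](t)=\nu_t(\{t\})$, a linear map on $\R^n$. This operation
obeys the Leibniz rule, and $\partial_vG$ is causal if $G$ is. Atoms can be
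recovered by Wiener's averaging device. If $\varphi\in C_c^\infty(a,b)$,
$\alpha\in\R^n$ and $\xi_k=\varphi e^{\pm ikt}\alpha$, then
\begin{equation}\label{wiener}
\lim_{M\to\infty}\frac1M\int_M^{2M}
\frac{e^{\mp ikt}}{\pm ik}\,(DG[x]\xi_k)(t)\,dk
=\varphi(t)\,\partial_vG[x](t)\alpha ,
\end{equation}
pointwise and boundedly in $t$. Indeed, the integrand equals
$\int\varphi(s)e^{\pm ik(s-t)}d\nu_t(s)\alpha+O(1/k)$, and the mean of the
exponential tends to zero for $s\ne t$. In particular, $\partial_vG[x]$ is bounded
and measurable. We write $\partial_vG(\alpha)$ for its value on $\alpha$.

\begin{lemma}[Helmholtz conditions for nonlocal actions]\label{helm}
The map $\Lambda$ is smooth with values in the continuous functions, and every
$\Lambda[x](t)$ is symmetric and invertible. If $x$ is regular, then $\Lambda[x]$
is Lipschitz and, almost everywhere,
\begin{gather}
\partial_v\Lambda(\alpha)\beta=\partial_v\Lambda(\beta)\alpha
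\qquad(\alpha,\beta\in\R^n),\label{h2}\\
\dot\Lambda+\partial_v\Lambda(E)
+\tfrac12\big(\Lambda\,\partial_vF+(\partial_vF)^T\Lambda\big)=0 .\label{h3}
\end{gather}
\end{lemma}

\begin{proof}
Let $x$ be regular. The operator $K\xi=(D\Lambda\,\xi)E+\Lambda\,DF\,\xi$ is
bounded from $X$ to $L^\infty$, and the symmetry of \eqref{second} reads
\begin{equation}\label{symm}
\int_a^b(\eta\cdot\Lambda\ddot\xi-\xi\cdot\Lambda\ddot\eta)\,dt
=\int_a^b(\eta\cdot K\xi-\xi\cdot K\eta)\,dt .
\end{equation}
Take $\eta=\varphi e^{-ikt}\alpha$ and $\xi=\varphi e^{ikt}\beta$, with unit
vectors $\alpha,\beta$. The right side is at most
$C\|\varphi\|_{L^1}(k\|\varphi\|_\infty+\|\dot\varphi\|_\infty)$ in modulus. The
coefficient of $k^2$ on the left must therefore vanish, so $\Lambda[x]$ is
symmetric. The left side then equals
$2ik\int(\varphi^2)'\,\alpha\cdot\Lambda\beta\,dt$, and hence
\[
\Big|\int_a^b(\varphi^2)'\,\alpha\cdot\Lambda\beta\,dt\Big|
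\le C\|\varphi\|_{L^1}\|\varphi\|_\infty .
\]
Letting $\varphi$ approximate the indicator of an interval between two Lebesgue
points, we see that $\Lambda[x]$ is Lipschitz. Regular paths are dense, and the
continuous symmetric functions form a closed subspace of $L^\infty$. This proves
the first assertion.

Next differentiate \eqref{second} in a direction $\zeta\in\D(a,b)$. Since
$D^3S[x]$ is bounded, for fixed $\eta$ we obtain
\[
\int_a^b\eta\cdot\big\{(D\Lambda\,\xi)\ddot\zeta+(D\Lambda\,\zeta)\ddot\xi\big\}dt
=O(\|\xi\|\,\|\zeta\|).
\]
Take $\xi=\varphi e^{ikt}\alpha$ and $\zeta=\varphi e^{-ikt}\beta$, with
$\varphi=1$ near the support of $\eta$. Dividing by $k^3$ and applying
\eqref{wiener} gives \eqref{h2}.

Finally, return to the test functions used in \eqref{symm}, divide by $ik$ and
apply \eqref{wiener}. The result is
\[
-2\alpha\cdot\dot\Lambda\beta
=\alpha\cdot\partial_v\Lambda(\beta)E+\beta\cdot\partial_v\Lambda(\alpha)E
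+\alpha\cdot\Lambda\,\partial_vF\beta+\beta\cdot\Lambda\,\partial_vF\alpha .
\]
By \eqref{h2} and the symmetry of $\Lambda$, the trilinear form defined by
$\partial_v\Lambda$ is totally symmetric. This yields \eqref{h3}.
\end{proof}

\begin{lemma}[Prescribing the defect]\label{defect}
Let $x$ be regular, $t\in(a,b)$ and $\alpha\in\R^n$. For small $\epsilon>0$ there
is a regular $\zeta_\epsilon\in X_{t-\epsilon}$ such that
$\|\zeta_\epsilon\|=O(\epsilon)$ and $E[x+\zeta_\epsilon]=\alpha$ almost
everywhere on $(t-\epsilon,t+\epsilon)$.
\end{lemma}

\begin{proof}
Extend $g\in L^\infty(t-\epsilon,t+\epsilon)$ by zero, and let $\zeta^g\in X$ have
second derivative $g$. Then $\|\zeta^g\|\le2\epsilon\|g\|_\infty$. For small
$\epsilon$, the map $g\mapsto F[x+\zeta^g]-\ddot x-\alpha$ is a contraction of the
closed ball of radius $\|E[x]-\alpha\|_\infty+1$ in
$L^\infty(t-\epsilon,t+\epsilon)$. Take its fixed point.
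\end{proof}

\begin{lemma}[Variations that are not remembered]\label{forget}
Let $x$ be regular.
\begin{enumerate}
\item[(i)] If $\eta\in\D(a,c)$ and $DS[x+\zeta]\eta=0$ for all small regular
$\zeta\in X_c$, then $DF[x]\eta=0$ on $[c,b]$.
\item[(ii)] Suppose that $x$ solves \eqref{eom} on an open interval $I$. For
$\eta\in\D(I)$, the function $DF[x]\eta$ vanishes outside the support of $\eta$.
On $I$ it equals $A\eta+B\dot\eta$, where $A$ and $B=\partial_vF[x]$ are
continuous. Moreover, $\Lambda[x]$ is a multiplier of \eqref{lin} on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The hypothesis gives $D^2S[x+\zeta](\xi,\eta)=0$ for all $\xi\in\D(c,b)$. By
\eqref{second}, at the path $x+\zeta$ we have
$(D\Lambda\,\eta)E+\Lambda\,DF\,\eta=0$ on $(c,b)$. Fix $t\in(c,b)$ and take
$\zeta=\zeta_\epsilon$ from Lemma~\ref{defect} with $\alpha=0$. Then
$(DF[x+\zeta_\epsilon]\eta)(t)=0$. Now let $\epsilon\to0$.

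(ii) Let $t\in(a,b)$ lie outside the support of $\eta$, and write
$\eta=\eta_-+\eta_+$ with supports before and after $t$. By causality, $\eta_+$
does not contribute at $t$. For $\zeta\in X_t$ the defect $E[x+\zeta]$ vanishes on
the support of $\eta_-$, so (i) shows that $\eta_-$ does not contribute either.
For $t\in I$, the map $\eta\mapsto(DF[x]\eta)(t)$ on $\D(I)$ is thus a distribution
of order at most one supported at $t$. It has the form
$A(t)\eta(t)+B(t)\dot\eta(t)$. Testing with locally affine $\eta$ shows that $A$
and $B$ are continuous, and \eqref{wiener} gives $B=\partial_vF[x]$.

By \eqref{h3}, $\Lambda$ is $C^1$ on $I$ and $\Gamma=\dot\Lambda+\Lambda B$ is
skew-symmetric. After integration by parts, \eqref{symm} becomes
\[
\int_I\big\{\eta\cdot\Gamma\dot\xi+\dot\eta\cdot\Gamma\xi
+\eta\cdot(\Lambda A-A^T\Lambda)\xi\big\}dt=0,\qquad\eta,\xi\in\D(I).
\]
Taking $\xi$ constant near the support of $\eta$ gives the second condition in
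\eqref{mult}.
\end{proof}

We call the system \eqref{lin} in Lemma~\ref{forget}(ii) the \emph{linearization}
along $x$. By causality, it does not change if $x$ is modified after $I$.

\begin{theorem}[Delay equations have no action]\label{nodelay}
Suppose that $F$ has one of the forms
\[
F[x](t)=f(t,x(t),\dot x(t),\ell_tx),\qquad
F[x](t)=f\Big(t,x(t),\dot x(t),\int_a^tg(t,s,x(s))\,ds\Big),
\]
where each $\ell_t$ is a continuous affine map into some $\R^k$, and where, in the
second case, $f$ and $g$ are of class $C^1$. If \eqref{eom} has an action, then
$F[x](t)$ depends only on $(t,x(t),\dot x(t))$.
\end{theorem}

\begin{proof}
Fix $a<s<t\le b$ and a regular $x$. By Lemma~\ref{defect} there are regular paths
$x_\epsilon\to x$ that solve \eqref{eom} on $I_\epsilon=(s-\epsilon,s+\epsilon)$.
By Lemma~\ref{forget}(ii), the map $\eta\mapsto(DF[x_\epsilon]\eta)(t)$ vanishes on
$\D(I_\epsilon)$.

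In the first case, all the maps $\eta\mapsto(DF[y]\eta)(t)$, $y\in U$, lie in one
finite-dimensional space. Its subspaces annihilating $\D(I_\epsilon)$ increase as
$\epsilon$ decreases, so they are constant for $\epsilon\le\epsilon_0$. Passing to
the limit, $(DF[x]\eta)(t)=0$ for $\eta\in\D(I_{\epsilon_0})$.

In the second case, $(DF[y]\eta)(t)=\int k[y](r)\eta(r)\,dr$ for $\eta\in\D(a,t)$,
with a kernel that is continuous in $(y,r)$. Since $k[x_\epsilon](s)=0$, we get
$k[x](s)=0$.

As $s$ is arbitrary, in both cases $(DF[x]\eta)(t)=0$ for all $\eta\in\D(a,t)$. By
density and causality, this holds for all $x\in U$ and all $\eta\in X$ with
$\eta(t)=\dot\eta(t)=0$. The conclusion follows because $U$ is convex.
\end{proof}

The first form includes any finite number of constant or time-varying delays in
the position and the velocity, linear memory kernels, and Caputo derivatives of
order less than one. We now turn to the kinds of memory that can occur.

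\begin{definition}[Strong causality]
The action $S$ is \emph{strongly causal} if $\Lambda[y](t)\in\R\Lambda[x](t)$
whenever $t\in(a,b)$ and $x=y$ on $[a,t]$.
\end{definition}

This says that the future may affect the size of the variational derivative
$\Lambda E$ at time $t$, but not the line it spans.

\begin{lemma}[A dense set suffices]\label{dense}
Suppose that, for a dense set of pairs $(x,t)\in U\times(a,b)$, we have
$\Lambda[x+\zeta](t)\in\R\Lambda[x](t)$ for every $t'\in(t,b)$ and all small
regular $\zeta\in X_{t'}$. Then $S$ is strongly causal.
\end{lemma}

\begin{proof}
For these pairs, $(D\Lambda[x]\zeta)(t)\in\R\Lambda[x](t)$. This is a closed
condition, because $\Lambda$ never vanishes. It therefore holds for all $x\in U$,
$t\le t'$ and $\zeta\in X_{t'}$. If $x=y$ on $[a,t]$, the line
$\R\Lambda[x+s(y-x)](t)$ is thus independent of $s\in[0,1]$.
\end{proof}

\begin{lemma}[Properties of actions of Herglotz type]\label{props}
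Let $S$ be of Herglotz type at $(x_0,c)$. For $x$ near $x_0$ we have
\[
\Lambda[x](t)=\frac{\Psi_z}{\lambda(b)}\,\lambda(t)\,L_{vv}(t,x(t),\dot x(t),z(t)),
\qquad t\in[c,b].
\]
On $[c,b]$, equation \eqref{eom} is equation \eqref{gel} solved for $\ddot x$. In
particular, $m_c(x)\le1$.
\end{lemma}

\begin{proof}
Put $\rho=\Psi_z/\lambda(b)$ and $G=L_x+L_zL_v-L_{vt}-L_{vx}\dot x-L_{vz}L$. By
Theorem~\ref{classical} and $(H2)$, regular paths satisfy
$\Lambda E=\rho\lambda\,(G-L_{vv}F+L_{vv}E)$ almost everywhere on $(c,b)$. Every
quantity here except $E$ is continuous in $(x,t)$. By Lemma~\ref{defect}, we may
therefore replace $E$ by an arbitrary vector. Hence $\Lambda=\rho\lambda L_{vv}$
and $F=L_{vv}^{-1}G$. A variation supported in $(a,c)$ affects this expression only
through the number $\gamma[x]$.
\end{proof}

\begin{theorem}[Characterization of the principle of Herglotz]\label{char}
For $n\ge2$ the following are equivalent.
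\begin{enumerate}
\item[(i)] The action $S$ is strongly causal.
\item[(ii)] The action $S$ is of Herglotz type at $(x_0,c)$ for every $c\in(a,b)$
and every $C^2$ path $x_0\in U$ that does not solve \eqref{eom} on all of $(a,c)$.
\end{enumerate}
In that case $m_c(x)\le1$ for all $x\in U$ and all $c\in(a,b)$.
\end{theorem}

\begin{proof}
A regular path fails to solve \eqref{eom} on $(a,c)$ exactly when $DS[x]$ does not
vanish on $\D(a,c)$. This condition is open, and it is dense by
Lemma~\ref{defect}. So, for each $c$, the paths $x_0$ in (ii) are dense in $U$.
Lemmas~\ref{dense} and~\ref{props} now show that (ii) implies (i). By lower
semicontinuity, (ii) also implies the bound on $m_c$. It remains to prove that (i)
implies (ii).

\emph{Step 1: the factor of proportionality does not depend on time.}
Let $t\in(a,b)$ and let $\zeta\in X_t$ be regular. On the open set of $x\in U$ with
$x+\zeta\in U$, define the smooth map
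$\mu[x]=\frac1n\operatorname{tr}(\Lambda[x]^{-1}\Lambda[x+\zeta])$. By (i),
$\Lambda[x+\zeta]=\mu[x]\Lambda[x]$ on $[a,t]$. Hence, on $(a,t)$,
\[
\partial_v\Lambda[x+\zeta](\alpha)
=\partial_v\mu(\alpha)\,\Lambda[x]+\mu\,\partial_v\Lambda[x](\alpha).
\]
Let $x$ be regular. Applying \eqref{h2} at $x$ and at $x+\zeta$ gives
$\partial_v\mu(\alpha)\beta=\partial_v\mu(\beta)\alpha$ for all $\alpha,\beta$.
Since $n\ge2$, it follows that $\partial_v\mu=0$ almost everywhere on $(a,t)$. The
paths $x$ and $x+\zeta$ have the same $E$ and the same $\partial_vF$ on this
interval. Comparing \eqref{h3} at the two paths gives $\dot\mu=0$. The Lipschitz
function $\mu$ is thus a nonzero constant on $[a,t]$. By $(H2)$ and density,
whenever $x,y\in U$ agree on $[a,t]$ there is a number $\mu\ne0$ such that
\begin{equation}\label{sep}
DS[y]\eta=\mu\,DS[x]\eta\qquad
\text{for all $\eta\in X$ that vanish on $[t,b]$.}
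\end{equation}

\emph{Step 2: a number that summarizes the past.}
Choose $\theta\in\D(a,c)$ with $DS[x_0]\theta>0$. We work in a ball around $x_0$ on
which $DS\,\theta$ is bounded away from zero and $DS$, $D^2S$ are bounded. Paths are
written $x_0+u$, where $u$ lies in a small ball of $X$ that will be shrunk finitely
many times. Let $\chi$ be smooth, equal to $0$ near $a$ and to $1$ on $[c,b]$. For
$t\in[c,b]$ define the model variations
\[
p_{t,q,v,w}(s)=\chi(s)\big(q+(s-t)v\big)+w\,\theta(s),
\qquad q,v\in\R^n,\quad w\in\R .
\]
Let $T_tu$ be equal to $p_{t,u(t),\dot u(t),0}$ on $[a,t]$ and to $u$ on $[t,b]$.
The linear operators $T_t$ on $X$ are uniformly bounded, the map
$(t,u)\mapsto T_tu$ is continuous, $T_t\theta=0$, and $T_{t'}T_t=T_{t'}$ for
$t\le t'$. By the implicit function theorem, the equation
\begin{equation}\label{defW}
S[x_0+T_tu+W\theta]=S[x_0+u]
\end{equation}
has a unique small solution $W=W(t,u)$. It is continuous in $(t,u)$, smooth in $u$,
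and $O(\|u\|)$ uniformly in $t$. Put $\Pi_tu=T_tu+W(t,u)\theta$. This operation
replaces the history by a model one and preserves the action. By uniqueness,
\begin{equation}\label{semi}
W(t',\Pi_tu)=W(t',u)\quad(t\le t'),\qquad W(t,p_{t,q,v,w})=w .
\end{equation}

We claim that $W(t,u)$ depends only on $u|_{[a,t]}$. We may assume that $t<b$. The
function $\eta=u-T_tu$ vanishes on $[t,b]$ and is determined by $u|_{[a,t]}$. For
$\sigma\in[0,1]$, let $\omega(\sigma)$ be the small number for which the path
$y_\sigma=x_0+u-\sigma\eta+\omega(\sigma)\theta$ has action $S[x_0+u]$. Then
\[
\omega'(\sigma)=\frac{DS[y_\sigma]\eta}{DS[y_\sigma]\theta},\qquad
\omega(0)=0,\qquad\omega(1)=W(t,u).
\]
By \eqref{sep}, the quotient depends only on $\eta$ and $y_\sigma|_{[a,t]}$. So two
functions $u$ that agree on $[a,t]$ lead to the same initial value problem for
$\omega$. This proves the claim.

\emph{Step 3: the evolution of this number.}
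Let $u$ be of class $C^2$, and put $w(t)=W(t,u)$ and
$p_t=p_{t,u(t),\dot u(t),w(t)}$. For $c\le t<t+h<b$, let $\tilde u\in X$ be equal
to $\Pi_tu$ on $[a,t+h]$ and to $p_{t+h}$ on $[t+h,b]$. By Step~2 and
\eqref{semi}, $W(t+h,\tilde u)=w(t+h)$. Thus $\Pi_{t+h}\tilde u=p_{t+h}$, and
\[
S[x_0+\tilde u]=S[x_0+p_{t+h}].
\]
Put $\Delta=w(t+h)-w(t)$, which tends to zero with $h$. The difference
$\tilde u-p_{t+h}$ has norm $O(h+|\Delta|)$. It vanishes on $[t+h,b]$ and is
$O(h^2)$ on $[t,t+h]$. On $[a,t]$ it equals
\[
p_t(s)-p_{t+h}(s)=h\,\chi(s)(t-s)\ddot u(t)-\Delta\,\theta(s)+o(h),
\]
uniformly in $s$. Taylor's formula at $x_0+p_{t+h}$, together with $(H2)$, gives
\[
\Delta\big(DS[x_0+p_t]\theta+o(1)\big)
=h\,\ddot u(t)\cdot\int_a^t(t-s)\chi(s)\,(\Lambda E)[x_0+p_t](s)\,ds+o(h).
\]
So the continuous function $w$ has a continuous right derivative. It is therefore
of class $C^1$, and
\begin{equation}\label{wdot}
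\dot w=R(t,u,\dot u,w)\cdot\ddot u ,
\end{equation}
where
\[
R(t,q,v,w)=\frac{\int_a^t(t-s)\chi(s)\,(\Lambda E)[x_0+p_{t,q,v,w}](s)\,ds}
{DS[x_0+p_{t,q,v,w}]\theta}.
\]
Since $x_0$ is $C^2$, the map $(t,q,v,w)\mapsto(\Lambda E)[x_0+p_{t,q,v,w}]$ is
smooth with values in the continuous functions. Hence $R$ and its derivatives of
all orders in $(q,v,w)$ are of class $C^2$.

\emph{Step 4: removal of the acceleration.}
We claim that, for fixed $(t,q)$, the Pfaffian equation $dw=R\cdot dv$ is
completely integrable, that is,
\[
\Omega_{ij}:=(\partial_{v_i}+R_i\partial_w)R_j
-(\partial_{v_j}+R_j\partial_w)R_i=0 .
\]
Suppose instead that $\Omega_{ij}(t_0,q_0,v_0,w)\ge\kappa>0$ for $|w-w_0|\le2r$,
with $t_0<b$, $r>0$ and all of $q_0,v_0,w_0,r$ small. Freeze $(t,q)=(t_0,q_0)$, and
let $v$ run once around a positively oriented square of side $\delta$ in the
$(v_i,v_j)$ plane, starting at $v_0$. During the circuit $w$ moves by $O(\delta)$,
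and at its end $w$ has increased by $\delta^2\Omega_{ij}+O(\delta^3)$. For small
$\delta$, finitely many circuits therefore carry $w_0$ to a value larger than
$w_0+r$, without leaving $|w-w_0|<2r$. Parametrize them by a smooth loop
$V:[0,1]\to\R^n$ that is constant near $0$ and $1$.

Let $u_0=p_{t_0,q_0,v_0,w_0}$. Define $u_h\in X$ by $\dot u_h(t)=V((t-t_0)/h)$ on
$[t_0,t_0+h]$ and $\dot u_h=\dot u_0$ elsewhere. Then $u_h$ is smooth,
$\|u_h-u_0\|\le2\delta$, and $W(t_0,u_h)=W(t_0,u_0)=w_0$. After rescaling time,
\eqref{wdot} on $[t_0,t_0+h]$ converges to the frozen equation along $V$ as
$h\to0$. Hence $W(t_0+h,u_h)>w_0+r$ for small $h$. Since $\delta$ is arbitrarily
small, this contradicts the continuity of $W$ at $(t_0,u_0)$.

\emph{Step 5: the Lagrangian.}
Let $Z(t,q,v,w)$ be the value at $\sigma=0$ of the solution of
$\omega'=R(t,q,\sigma v,\omega)\cdot v$ with $\omega(1)=w$. It is defined for
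$t\in[c,b]$ and small $(q,v,w)$, and it has the same regularity as $R$. By Step~4
and the Frobenius theorem,
\[
Z_v+Z_wR=0,\qquad Z_w>0,\qquad Z(t,q,0,w)=w .
\]
Put $z(t)=Z(t,u(t),\dot u(t),W(t,u))$. For $u$ of class $C^2$, equation
\eqref{wdot} gives $\dot z=Z_t+Z_q\cdot\dot u$. Express $w$ through $z$, and
substitute $u=x-x_0(t)$ and $\dot u=\dot x-\dot x_0(t)$. The right side becomes an
admissible Lagrangian $L(t,x,\dot x,z)$. The integral form of $\dot z=L$ extends by
continuity to all small $u\in X$. By Step~2, the smooth functional
$\gamma[x]=z(c)$ depends only on $x|_{[a,c]}$. Finally, \eqref{defW} at $t=b$ reads
\[
S[x]=S\big[x_0+p_{b,u(b),\dot u(b),W(b,u)}\big].
\]
The right side is a smooth function $\Psi$ of $(x(b),\dot x(b),z(b))$, and
$\Psi_z=DS\,\theta/Z_w>0$.
\end{proof}

Strong causality is a condition on the action. We now show that it follows from a
condition on the equation alone.

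\begin{definition}[Coupled equation]
A pair $(x,t)$ is \emph{coupled} if $x$ is regular and solves \eqref{eom} on an open
interval around $t$, and the linearization has no subsystem on any subinterval of
that interval. Equation \eqref{eom} is \emph{coupled} if such pairs are dense in
$U\times(a,b)$.
\end{definition}

By Lemma~\ref{defect}, the pairs for which $x$ solves \eqref{eom} near $t$ are
always dense. By Lemma~\ref{schur}(iii), such a pair is coupled as soon as the two
matrices $\Phi_0(t)$ and $\Phi_1(t)$ have no common nontrivial invariant subspace.
A generic pair of symmetric matrices has this property.

\begin{theorem}[Causal actions are of Herglotz type]\label{main}
Let $n\ge2$ and let \eqref{eom} be coupled. Then every action $S$ for \eqref{eom}
is of Herglotz type at $(x_0,c)$, for every $c\in(a,b)$ and every $C^2$ path
$x_0\in U$ that does not solve \eqref{eom} on all of $(a,c)$. Moreover,
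$m_c(x)\le1$ for all $x\in U$ and $c\in(a,b)$.
\end{theorem}

\begin{proof}
Let $(x,t)$ be coupled, let $t'>t$, and let $\zeta\in X_{t'}$ be small and regular.
On a short interval around $t$, the paths $x$ and $x+\zeta$ solve \eqref{eom} and
have the same linearization. By Lemma~\ref{forget}(ii), both $\Lambda[x]$ and
$\Lambda[x+\zeta]$ are multipliers of it. They are proportional by
Lemma~\ref{schur}(i). So $S$ is strongly causal by Lemma~\ref{dense}, and
Theorem~\ref{char} applies.
\end{proof}

\begin{remark}
Since $x(a)$ and $\dot x(a)$ are fixed, Gronwall's inequality shows that at most one
history on $[a,c]$ solves \eqref{eom}. So at most one $C^2$ history is excluded. After
time $c$ the path $x_0$ may well be a motion of the system. The representation is
local in the space of paths, and we do not claim that one Lagrangian serves on all
of $U$.
\end{remark}

Combining Theorem~\ref{main} with Lemma~\ref{props} and Theorem~\ref{classical}, we
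obtain pointwise laws for every such action, however nonlocal its definition. No
condition on the extremal, of the kind required in \cite{SMT}, is needed.

\begin{corollary}[DuBois--Reymond condition and Noether's theorem]
In the situation of Theorem~\ref{main}, let $L$ be the Lagrangian obtained at
$(x_0,c)$. Every path near $x_0$ that solves \eqref{eom} on $[c,b]$ satisfies
\eqref{dbr} there. Along it, the quantity \eqref{noether} is constant for all
generators that satisfy the invariance identity for $L$.
\end{corollary}

Our last theorem allows subsystems, provided that none of them has a single degree
of freedom. It requires some smoothness in time.
\begin{description}
\item[$(H3)$] There are smooth causal maps
$\Phi_0,\dots,\Phi_r:U\to C([a,b],\R^{n\times n})$ with the following property.
Whenever a regular path $x$ solves \eqref{eom} on an open interval, the matrices
\eqref{Phi} of its linearization are defined there and equal
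$\Phi_0[x],\dots,\Phi_r[x]$.
\end{description}
Let $\mathcal H_t[x]$ be the space of real symmetric matrices $N$ for which all the
products $N\Phi_k[x](t)$ are symmetric.

\begin{remark}\label{state}
Hypothesis $(H3)$ holds for every $r$ if $F=f(t,x,\dot x,z)$, where $z\in\R^m$ solves
$\dot z=L(t,x,\dot x,z)$ with a fixed initial value, and $f$ and $L$ are smooth.
Indeed, the variation of $z$ is $L_v\eta$ plus an integral of $\eta$ against a
bounded kernel. By Lemma~\ref{forget}(ii), this integral does not contribute to the
linearization. Thus $A=f_x+f_zL_v$ and $B=f_v$, and the $\Phi_k$ are smooth functions
of $(t,x,\dot x,z)$.
\end{remark}

\begin{theorem}[Finite memory]\label{finite}
Assume $(H3)$, and let $x\in U$ and $c\in(a,b)$. Suppose that there is no $t\in[a,c]$
at which $\Phi_0[x](t),\dots,\Phi_r[x](t)$ have a common complex eigenvector. Then
\[
m_c(x)\le\min_{a\le t\le c}\dim\mathcal H_t[x]\le\frac{n(n+1)}2 .
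\]
\end{theorem}

\begin{proof}
The hypothesis is open in $x$, $\dim\mathcal H_t$ is upper semicontinuous, and $m_c$
is lower semicontinuous. So we may assume that $x$ is regular.

By Lemmas~\ref{forget}(ii) and~\ref{schur}(ii), the matrix $\Lambda[y]\Phi_k[y]$ is
symmetric on any interval where a regular path $y$ solves \eqref{eom}. By
Lemma~\ref{defect} and continuity, it is symmetric for all paths and all times.
Consequently,
\begin{equation}\label{dsym}
\partial_v\Lambda(\alpha)\,\Phi_k+\Lambda\,\partial_v\Phi_k(\alpha)
\quad\text{is symmetric.}
\end{equation}
Let $\mathcal M$ be the real span of the functions $\Lambda[y]|_{[a,c]}$, where
$y\in U$ is regular and equals $x$ on $[a,c]$. Take
$N=\sum_j\mu_j\Lambda[y_j]\in\mathcal M$ and put
$\Theta=\sum_j\mu_j\,\partial_v\Lambda[y_j]$. On $(a,c)$ the functions $E$,
$\partial_vF$, $\Phi_k$ and $\partial_v\Phi_k$ are bounded and are the same for all the
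$y_j$. By \eqref{h2}, \eqref{h3} and \eqref{dsym}, almost everywhere on $(a,c)$ the
trilinear form $\Theta$ is totally symmetric and
\begin{equation}\label{est}
|\dot N|\le C(|N|+|\Theta|),\qquad
|\Theta(\alpha)\Phi_k-\Phi_k^T\Theta(\alpha)|\le C|N|\,|\alpha| .
\end{equation}

We claim that, at each $t\in[a,c]$, a totally symmetric form $\Theta$ with
$\Theta(\alpha)\Phi_k=\Phi_k^T\Theta(\alpha)$ for all $\alpha$ and $k$ must vanish. For
such a form, each $\Phi_k$ can be moved from any argument to any other. Hence
\[
\Theta(\Phi_i\Phi_j\alpha,\beta,\beta')=\Theta(\alpha,\Phi_i\beta,\Phi_j\beta')
=\Theta(\Phi_j\Phi_i\alpha,\beta,\beta').
\]
The span of the covectors $\Theta(\cdot,\beta,\beta')$ is thus invariant under the
matrices $\Phi_k^T$, and they commute on it. If $\Theta\ne0$, they have a common complex
eigenvector $\nu$. Since $\Phi_k^T\Lambda=\Lambda\Phi_k$, the vector $\Lambda^{-1}\nu$ is
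then a common eigenvector of the $\Phi_k$. This contradiction proves the claim.

By the claim and the compactness of $[a,c]$, the second estimate in \eqref{est} gives
$|\Theta|\le C|N|$. Hence $|\dot N|\le C|N|$. By Gronwall's inequality, evaluation at any
$t\in[a,c]$ is an injective map $\mathcal M\to\mathcal H_t[x]$. The variations
$\eta\in\D(a,c)$ with $\int\eta\cdot NE[x]\,dt=0$ for all $N\in\mathcal M$ form a subspace
of codimension at most $\dim\mathcal M$. By Lemma~\ref{forget}(i), they satisfy
$DF[x]\eta=0$ on $[c,b]$. Therefore $m_c(x)\le\dim\mathcal M\le\dim\mathcal H_t[x]$.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

\begin{example}[Time delay]
Let $0<\tau<b-a$, and consider the problem of \cite{SMT} with
$\dot z=\frac12|\dot x|^2-V(x(t),x(t-\tau))-\kappa z$, where $V$ is smooth. On
$[a,b-\tau]$ its Euler--Lagrange equation is
\[
\ddot x(t)+\kappa\dot x(t)+\partial_1V(x(t),x(t-\tau))
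+e^{\kappa\tau}\partial_2V(x(t+\tau),x(t))=0 .
\]
One might hope to remove the advanced term by a better choice of functional.
Theorem~\ref{nodelay} excludes this. The equation without its last term has no action,
unless the delay is absent from it on $U$.
\end{example}

\begin{example}[A coupled equation with memory]\label{ex:hh}
Let $n=2$, let $V(q)=\frac12|q|^2+q_1^2q_2-\frac13q_2^3$ be the H\'enon--Heiles potential,
and let $g$ be smooth with bounded derivative. The Lagrangian
$L=\frac12|v|^2-V(q)-g(z)$ gives
\begin{equation}\label{hh}
\ddot x=-\nabla V(x)-g'(z)\dot x .
\end{equation}
By Remark~\ref{state}, $A=-\nabla^2V-g''(z)vv^T$ and $B=-g'(z)\mathrm{Id}$. Put
\[
H(q)=2\begin{pmatrix}q_2&q_1\\q_1&-q_2\end{pmatrix}.
\]
For fixed $z$, the matrices $\Phi_0$ and $\Phi_1$ are symmetric and polynomial in $(q,v)$.
Up to multiples of the identity and terms of degree at least two, they equal $-H(q)$ and
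$-H(v)$. Their commutator is therefore a nonzero polynomial. Where this skew-symmetric
$2\times2$ matrix does not vanish it is invertible, and then $\Phi_0$ and $\Phi_1$ have no
common eigenvector.

At a regular path that does not solve \eqref{hh} on $(a,t)$, the map
$x\mapsto(x(t),\dot x(t),z(t))$ is a submersion, by Theorem~\ref{classical}. So the
commutator is nonzero on an open dense set of pairs $(x,t)$. Lemmas~\ref{defect}
and~\ref{schur}(iii) show that \eqref{hh} is coupled, and Theorem~\ref{main} applies to all
of its actions. Its memory $m_c(x)$ equals one at every regular path that does not solve
\eqref{hh} on $(a,c)$ and has $g''(z(c))\dot x(c)\ne0$.

Now suppose that $g''$ does not vanish, and add the actions of $k\ge2$ independent copies
of this system. The result has memory $k$ at suitable paths, and so it is not of Herglotz
type there. Yet $\Phi_0$ and $\Phi_1$ have no common eigenvector on an open dense set of
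pairs. Thus the hypothesis of Theorem~\ref{main} cannot be weakened to the absence of
common eigenvectors.
\end{example}

\begin{example}[Causal actions with arbitrary memory]\label{ex:one}
Let $n=1$, $[a,b]=[0,1]$ and $m\ge1$, and let $U$ be the open ball of radius one around
$x_0(t)=t^2/2$. Put
\[
\ell(u)=(u^2,\dots,u^{m+1}),\qquad k(t)=(t^2,\dots,t^{m+1}).
\]
For small $\epsilon$ and $x\in U$, define a scalar $u(t)$ close to $\dot x(t)$ and a vector
$z(t)\in\R^m$ by
\begin{equation}\label{exsys}
\dot x=u+\epsilon\big(\dot k\cdot z+k\cdot\ell(u)\big),\qquad
\dot z=\ell(u),\qquad z(0)=0 .
\end{equation}
Both depend smoothly and causally on $x$. Let $S[x]=z_1(1)$ and
$d=1+\epsilon\,k\cdot\ell'(u)$. Differentiating \eqref{exsys} along a regular path gives
\[
\ddot x=d\,\dot u+F[x],\qquad
F[x]:=\epsilon\big(\ddot k\cdot z+2\dot k\cdot\ell(u)\big).
\]
Define $\pi(t)\in\R^m$ and $p(t)\in\R$ by the linear problem
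\[
\dot\pi=\epsilon\,p\,\dot k,\qquad p\,d=\pi\cdot\ell'(u),\qquad
\pi(1)=(1,0,\dots,0).
\]
A variation $\eta$ of $x$ satisfies
$\dot\eta=d\,\delta u+\epsilon\,\dot k\cdot\delta z$ and
$\delta\dot z=\ell'(u)\,\delta u$. Hence $\frac d{dt}(\pi\cdot\delta z)=p\,\dot\eta$, and so
$DS[x]\eta=-\int\dot p\,\eta\,dt$ for $\eta\in\D(0,1)$. Differentiating
$p\,d=\pi\cdot\ell'(u)$ gives $\dot p\,d=(\pi-\epsilon pk)\cdot\ell''(u)\,\dot u$. Therefore
$(H1)$ and $(H2)$ hold, with
\[
\Lambda[x]=\frac{(\pi-\epsilon pk)\cdot\ell''(u)}{d^2}=2+O(\epsilon)
\]
uniformly on $U$. For $\eta\in\D(0,c)$ and $t\ge c$ we find
\[
\lim_{\epsilon\to0}\frac1\epsilon(DF[x_0]\eta)(t)
=-\sum_{j=1}^mj^2(j+1)^2\,t^{j-1}\int_0^cs^{j-1}\eta(s)\,ds .
\]
This operator has rank $m$. Since $\eta$ acts on later forces only through $z(c)\in\R^m$,
we conclude that $m_c(x_0)=m$ for all small $\epsilon\ne0$.

For $m\ge2$, Lemma~\ref{props} shows that $S$ is not of Herglotz type at $(x_0,c)$, although
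strong causality is automatic when $n=1$. So Theorem~\ref{char} fails for one degree of
freedom. Adding the actions of $n-1$ free particles gives arbitrarily large memory in
every dimension $n$. The eigenvector hypothesis of Theorem~\ref{finite} therefore cannot be
removed.
\end{example}

\end{document}
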